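# The Price of the Gibbs Inequality for Histograms Built from Empirical Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—Contrast feature selection scores the observations of one class with the histogram of the other class, which is expected to fit them worse than their own. We ask whether a histogram estimate can guarantee this on average at a finite sample size, and at what cost. No nonconstant deterministic estimate can, but randomized estimates can. For sparse distributions we find, to leading order and for every shape of distribution, the smallest Kullback–Leibler risk compatible with the guarantee. The minimax risk is asymptotically $e$ times the unrestricted one. We also show that the guarantee can be kept when the features are chosen from the data.

## 1. INTRODUCTION

A histogram over several features usually has far more cells than the data occupy. It has to be smoothed, and its quality is measured by cross-entropy. This measure rests on the Gibbs inequality: observations from a distribution $p$ are described better by $p$ than by any other distribution.

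Tsurko and Michalski [1] select features by building a Bayesian histogram for each of two classes, exchanging the histograms, and maximizing the resulting cross-entropy. The Gibbs inequality, however, concerns exact distributions, and the exchanged objects are estimates. This suggests a question. *Can histograms be estimated so that a sample from the wrong class is never more useful, on average, than a sample from the right class? If so, how much accuracy must be given up?*

Three groups of earlier results bear on this question.

The first group shows that mismatched training data can help [2]. Medvedev, Lyu, Li, and Srebro [3] compute the best mismatch for given learning curves, including a memorization model whose loss is the probability of the unobserved cells. They argue that a helpful mismatch is typical. Here we optimize over the learning rule itself.

The second group studies losses that evaluate a distribution through a sample drawn from it. Ferro [4] calls such a loss fair if the true distribution minimizes its expectation, and [5] corrects the logarithmic loss for Gaussian samples. Frongillo, Kimpara, and Waggoner [6] characterize the discrete case by polynomials and show that no loss has the cross-entropy as its expectation at a fixed sample size. These losses need not be logarithmic losses of a normalized estimate. It is normalization that creates the cost studied below.

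The third group concerns unrestricted estimation from $\ell$ observations. For a fixed number $k$ of cells, the minimax Kullback–Leibler risk is asymptotically $(k-1)/(2\ell)$ [7]. If only $s\leqslant\ell$ cells have positive probability, its order is $(s/\ell)\ln(ek/s)$, see [8]. Sharp constants for a related Poisson model are given in [9].

In this work, we construct estimates that satisfy the Gibbs inequality exactly and prove a matching lower bound on their risk for sparse distributions. The lower bound also covers approximate versions of the inequality. In particular, for *every* asymptotically minimax estimate of a sparse distribution, some wrong class improves on the right one by at least 44% of the minimax risk. To our knowledge, the accuracy attainable under this constraint has not been determined before.

## 2. FAIR HISTOGRAM ESTIMATES

### 2.1. Average Risk

Let there be $k\geqslant2$ cells, and let $D=(x_1,\dots,x_\ell)$, $\ell\geqslant2$, be an independent sample. Denote by $n_x$ the number of observations in cell $x$ and by $K$ the number of occupied cells.

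An *estimate* assigns to $D$ a strictly positive probability vector $\varphi$, possibly at random. We assume that the loss $\sigma(D,x)=\mathbb E[-\ln\varphi(x)\mid D]$ is finite. The average risk on distribution $p$ after training on distribution $q$ is

$$\mathrm M(p,q)=\mathbb E_{D\sim q^\ell}\sum_xp_x\,\sigma(D,x).$$

Writing $S$ for entropy, we define the Kullback–Leibler risk and the largest gain from a wrong class:

$$R(p)=\mathrm M(p,p)-S(p)=\mathbb E\,\mathrm{KL}(p\|\varphi),\qquad \gamma=\sup_{p,q}\,[\mathrm M(p,p)-\mathrm M(p,q)].$$

Following the terminology of [4], an estimate is *fair* if $\gamma=0$. It is *strictly fair* if $\mathrm M(p,q)>\mathrm M(p,p)$ whenever $q\ne p$.

Suppose that two classes have distributions $p^0,p^1$ and probabilities $\pi_0,\pi_1$. The functional of [1], averaged over training samples of size $\ell$, equals $\pi_0\mathrm M(p^0,p^1)+\pi_1\mathrm M(p^1,p^0)$. Fairness says exactly that the exchange of histograms never lowers this value, whatever the distributions and class probabilities.

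**Statement 1.** *A fair deterministic estimate does not depend on the sample.*

Thus the Bayesian histogram $(n_x+1)/(\ell+k)$ of [1] is not fair, and no other deterministic smoothing repairs it. All proofs are collected in the Appendix.

### 2.2. Urn Estimates

Let $D^{t\to x}$ be the sample with $x_t$ replaced by $x$.

**Lemma 1.** *Let $h$ be a function of the sample such that $F(q)=\mathbb E_{D\sim q^\ell}h(D)$ is concave. Put*

$$\sigma(D,x)=h(D)+\sum_{t=1}^{\ell}\big[h(D^{t\to x})-h(D)\big].\tag{1}$$

*If $\sum_xe^{-\sigma(D,x)}\leqslant1$ for all $D$, then $\sigma$ is the loss of a fair estimate with $\mathrm M(p,p)=F(p)$. If $F$ is strictly concave, the estimate is strictly fair.*

Formula (1) is an unbiased form of Savage's tangent representation of proper losses [10], in the spirit of [6]. Randomization is used to raise the loss by a prescribed amount, as payments are burned in mechanism design [11].

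We take $h$ from an unnormalized urn scheme with the product form of Gibbs partitions [12]. Fix weights $0<u_1\leqslant\dots\leqslant u_k<v_1\leqslant\dots\leqslant v_\ell$ and put

$$\Pi(D)=\prod_{j=1}^Ku_j\ \prod_x\prod_{j=1}^{n_x-1}v_j .$$

A new observation $x$ multiplies $\Pi$ by a weight $\omega(D,x)$, equal to $v_{n_x}$ for an occupied cell and to $u_{K+1}$ for an empty one.

**Lemma 2.** *Suppose that, for some constant $c$, every sample satisfies*

$$\sum_x\omega(D,x)\leqslant c+\sum_{j=1}^{K-1}j\ln\frac{u_{j+1}}{u_j}+\sum_{x:\,n_x\geqslant2}\left[\ln\frac{v_1}{u_K}+\sum_{j=2}^{n_x-1}j\ln\frac{v_j}{v_{j-1}}\right].\tag{2}$$

*Then there is a strictly fair estimate with $\mathrm M(p,p)=\ln\ell-1+(c-\mathbb E\ln\Pi)/\ell$.*

Let $\mathcal P_s$, $1\leqslant s\leqslant k$, be the set of distributions with at most $s$ positive probabilities. Put

$$L=\ln\frac{ek}s,\qquad g(\lambda)=\int_0^\lambda\ln_+\frac Lt\,dt=\begin{cases}\lambda\ln(eL/\lambda),&\lambda\leqslant L,\\ L,&\lambda>L,\end{cases}$$

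$$\Gamma(p)=\sum_x\Big[L\big(1-(1-p_x)^\ell\big)-g(\ell p_x)\Big].\tag{3}$$

**Theorem 1.** (a) *For every $s$ there is a strictly fair estimate such that*

$$\ell R(p)\leqslant\Gamma(p)+s(6+4\ln2L)\quad\text{for all }p\in\mathcal P_s.$$

(b) *There is a strictly fair estimate, not depending on $s$, such that*

$$\ell R(p)\leqslant1+\mathbb E\left[K\ln\frac{ek}K+8K\right]\quad\text{for all }p.$$

In both parts fairness holds for all pairs $p,q$, sparse or not. Part (b) gives $R\leqslant10k/\ell$ for $k\leqslant\ell$ and $R\leqslant\ln(k/\ell)+10$ for $k>\ell$. This has the same order as the maximal risk $\ln\frac{\ell+k}{\ell+1}$ of the Bayesian histogram.

The weights in part (a) are unusual. A cell seen once gets weight $1/(2L)$, while all cells seen between twice and about $L$ times get the same weight $L$. We now show that the resulting risk is optimal.

### 2.3. A Lower Bound on the Risk

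Let $\bar R(p)$ be the mean risk over all relabelings of the cells of $p$. Averaging is necessary, since the constant estimate $\varphi=p$ is fair and has zero risk at $p$.

The idea is to split $p$ into portions and add them one at a time. A fair estimate must pay for each portion the loss it incurs when that portion is added. This adapts the "be the leader" argument of online learning [13].

**Lemma 3.** *Let $p\in\mathcal P_s$ be a mixture $\sum_{j=1}^T\tau_ja^j$ of distributions, with $\tau_j>0$. Put $w_j=\tau_1+\dots+\tau_j$ and $q^j=w_j^{-1}\sum_{i\leqslant j}\tau_ia^i$. Then every estimate satisfies*

$$\bar R(p)+(T-1)\gamma\geqslant\sum_{j=1}^T\tau_j\left[(L-1)\sum_xa^j_x(1-q^j_x)^\ell-\mathrm{KL}(a^j\|p)\right].\tag{4}$$

We choose the portions so that each rare cell appears as late as possible, with frequency $L/\ell$.

**Theorem 2.** *If $sL\leqslant\ell/2$, then every fair estimate satisfies*

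$$\ell\bar R(p)\geqslant\Gamma(p)-2s-\frac{(sL)^2}\ell\quad\text{for all }p\in\mathcal P_s.$$

Consider the sparse regime

$$s\geqslant2,\qquad k/s\to\infty,\qquad sL/\ell\to0.\tag{5}$$

Here the remainders in Theorems 1(a) and 2 are $o(sL)$. Hence $\Gamma(p)/\ell$ is the smallest fair risk up to $o(sL/\ell)$, and one estimate attains it for all $p\in\mathcal P_s$ simultaneously.

## 3. APPLICATIONS

### 3.1. Comparison with Unrestricted Estimates

Without fairness, the risk is governed by the probability of the unobserved cells. This is familiar, see [8]. We need it in the following form.

**Statement 2.** *Let $\Gamma_0(p)=\ell(L-1)\sum_xp_x(1-p_x)^\ell$. On $\mathcal P_s$, every estimate has $\ell\bar R\geqslant\Gamma_0$, and some deterministic estimate has $\ell R\leqslant\Gamma_0+2s$.*

The table compares the two optimal risks.

**Table.** Contribution of a cell with expected count $\lambda=\ell p_x$ to $\ell R(p)$ in regime (5), up to $o(L)$

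| Expected count | Unrestricted estimates | Fair estimates |
|---|---|---|
| $\lambda$ bounded | $L\lambda e^{-\lambda}$ | $L(1-e^{-\lambda})$ |
| $1\ll\lambda\leqslant L$ | $0$ | $L-\lambda-\lambda\ln(L/\lambda)$ |
| $\lambda>L$ | $0$ | $0$ |

An unrestricted estimate pays for locating a cell only when the cell has not been seen. A fair estimate keeps paying until the cell has been seen about $L$ times.

**Theorem 3.** *Assume (5) and put $\rho=(s-1)L/\ell$.*

(a) *The minimax risk on $\mathcal P_s$ is $(1+o(1))\rho$ among fair estimates and $(e^{-1}+o(1))\rho$ among all estimates.*

(b) *Let $V_0=0$ and $V_T=\exp(V_{T-1}-1)$, so that $V_T\uparrow1$. For each fixed $T\geqslant1$, every estimate satisfies*

$$\sup_{p\in\mathcal P_s}R(p)+(T-1)\gamma\geqslant(V_T-o(1))\rho .$$

By part (b), the factor $e$ does not come from demanding exact fairness: it is paid as soon as $\gamma=o(\rho)$. For $T=2$ we get that an asymptotically minimax estimate has $\gamma$ at least $e^{1/e}-1-o(1)$ times the minimax risk, where $e^{1/e}-1=0.444\ldots$

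### 3.2. Features Chosen from the Data

So far the set of features was fixed. Choosing the best of several fitted histograms need not preserve fairness. The next theorem gives a fair substitute for this choice.

**Theorem 4.** *Let $\ell\geqslant4$, and let $\varphi_1,\dots,\varphi_N$ be positive probability vectors with $\varphi_i(x)\leqslant e^B\varphi_j(x)$ for all $i,j,x$. There is a fair estimate such that, for all $p$,*

$$R(p)\leqslant\min_j\mathrm{KL}(p\|\varphi_j)+\frac{10^3B(2\ln N+1)}{\sqrt{\ell-2}}.$$

The bound does not involve $k$. For example, consider $N_0$ subsets of features with $k_0$ cells each. Take all Bayesian histograms of total count $\ell_0$ on these subsets, spread uniformly over the remaining features. Then $N\leqslant N_0(\ell_0+1)^{k_0}$ and $B=\ln(\ell_0+1)$, so the number of subsets enters only through its logarithm. The proof starts from the potential of exponential weighting [14] and adds a term that makes its expectation exactly convex.

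## 4. CONCLUSION

The inequality behind the exchange of class histograms can be made exact at a finite sample size, but only with randomization. For sparse distributions its cost is described by (3), and it multiplies the minimax risk by $e$.

We have not found sharp constants outside regime (5), in particular for a fixed number of cells. The rate in Theorem 4 is slower than the unrestricted rate $(\ln N)/\ell$, and we do not know whether this is necessary. Our results concern estimation, and they do not by themselves show that the algorithm of [1] selects the right features.

## APPENDIX

**Proof of Statement 1.** Let $p$ be the value of the estimate on the sample $(1,\dots,1)$, and let $q$ be concentrated in cell 1. Then $\mathrm M(p,q)=S(p)$, so fairness gives $R(p)=0$. Since $p$ is positive, every sample has positive probability under $p$. Hence $\varphi=p$ on every sample.

**Proof of Lemma 1.** Fix $D$ and let $\zeta=(1,-1,0,\dots,0)$. The function $t\mapsto\sum_x\exp(-\sigma(D,x)+t\zeta_x)$ is at most 1 at zero and tends to infinity in both directions. So it equals 1 at some points $t_-\leqslant0\leqslant t_+$. Choose $t\in\{t_-,t_+\}$ at random with mean zero, and put $\varphi(x)=\exp(-\sigma(D,x)+t\zeta_x)$. This estimate has loss $\sigma$. Averaging (1) gives

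$$\mathrm M(p,q)=F(q)+\frac d{d\varepsilon}F\big(q+\varepsilon(p-q)\big)\Big|_{\varepsilon=0}\geqslant F(p)=\mathrm M(p,p).$$

The inequality is strict if $F$ is strictly concave and $q\neq p$.

**Proof of Lemma 2.** We apply Lemma 1 to $h=\ln\ell-1+(c-\ln\Pi)/\ell$.

*Concavity.* The second derivative of $\mathbb E\ln\Pi$ along a vector $d$ with zero sum is

$$\ell(\ell-1)\,\mathbb E\sum_{x,y}d_xd_y\ln\Pi(D',x,y),$$

where $D'$ has $\ell-2$ observations. Let $n_x$ and $K$ refer to $D'$, let $U$ be its set of empty cells, and put $u_j=u_k$ for $j>k$. Subtracting $\ln\Pi(D')+\ln\omega(D',x)+\ln\omega(D',y)$ from the logarithm does not change the double sum. That sum therefore equals

$$\sum_{x\notin U}d_x^2\ln\frac{v_{n_x+1}}{v_{n_x}}+\Big(\sum_{x\in U}d_x\Big)^2\ln\frac{u_{K+2}}{u_{K+1}}+\sum_{x\in U}d_x^2\ln\frac{v_1}{u_{K+2}}\geqslant0.$$

Inside a segment with direction $d$, a cell with $d_x\ne0$ is empty with positive probability. So $F$ is strictly concave.

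*Normalization.* Let $D^{-t}$ be the sample without $x_t$. Then

$$\ell\,[h(D^{t\to x})-h(D)]=\ln\omega(D^{-t},x_t)-\ln\omega(D^{-t},x),$$

and $\omega(D^{-t},x)\leqslant\omega(D,x)$ because the weights are monotone. Hence

$$\sigma(D,x)\geqslant\ln\ell-1+\frac{c+A}\ell-\ln\omega(D,x),\qquad A=\sum_t\ln\omega(D^{-t},x_t)-\ln\Pi(D).$$

The weight $\omega(D^{-t},x_t)$ equals $u_K$ if $x_t$ occurs once, and $v_{n-1}$ if it occurs $n\geqslant2$ times. Summation by parts now shows that $c+A$ is the right-hand side of (2). With $\Omega=\sum_x\omega(D,x)$, the inequality $y\leqslant e^{y-1}$ gives

$$\sum_xe^{-\sigma(D,x)}\leqslant\frac\Omega\ell\,e^{1-(c+A)/\ell}\leqslant e^{(\Omega-c-A)/\ell}\leqslant1.$$

**Proof of Theorem 1.** As is common in entropy estimation [15], we replace logarithms by the harmonic numbers $H_n$. Put $\nu_n=\ell\exp(H_n-H_{\ell-1})$. Comparison with integrals gives $n\leqslant\nu_n\leqslant n+1$ for $n<\ell$, and $\ell\leqslant\nu_\ell\leqslant\ell+2$. Also $j\ln(\nu_j/\nu_{j-1})=1$.

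Let $Z_t$ be binomial with parameters $\ell-1$ and $t$. From $H_n=\int_0^1\frac{1-y^n}{1-y}dy$ we get $\mathbb EH_{Z_t}=H_{\ell-1}-\sum_{j=1}^{\ell-1}(1-t)^j/j$. This gives the first of the relations

$$\mathbb E\ln\nu_{Z_t}\geqslant\ln(\ell t),\qquad \mathbb E\sum_{j=0}^{n_x-1}b_j=\ell\int_0^{p_x}\mathbb E\,b_{Z_t}\,dt.\tag{A.1}$$

The second holds for any sequence $b_j$, by differentiation in $p_x$. We also use the identity

$$\sum_x\int_0^{p_x}\ln(\ell t)\,dt=\ln\ell-1-S(p).\tag{A.2}$$

(a) Take $c=s/L$ and

$$v_1=\frac1{2L},\qquad v_n=\max(L,\nu_n)\ \ (n\geqslant2),\qquad u_j=v_1e^{-L-5}\max(1,j/s)^{1/L}.$$

Since $(k/s)^{1/L}\leqslant e$, we have $u_j\leqslant v_1e^{-L-4}$. We check (2) for each of the three kinds of cells.

- The empty cells have total weight at most $kv_1e^{-L}\leqslant c/2$.
- The cells seen once have total weight at most $c/2+(K-s)_+/(2L)$. The first sum on the right of (2) equals $L^{-1}\sum_{j=s}^{K-1}j\ln(1+1/j)\geqslant(K-s)_+/(2L)$.
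- Consider a cell seen $n\geqslant2$ times. For $j\geqslant L+1$ we have $v_j\geqslant\nu_j$ and $v_{j-1}\leqslant\nu_{j-1}$, so $j\ln(v_j/v_{j-1})\geqslant1$. The bracket of this cell in (2) is thus at least $L+4+(n-L-2)_+\geqslant\max(L,n+2)\geqslant v_n$.

So Lemma 2 applies. Now put $b_j=\ln\max(L,\nu_j)$ for $j\geqslant0$. Then $\ln v_j=b_j$ for $j\geqslant2$. Since $b_0,b_1\leqslant\ln2L$, we also have $\ln v_1\geqslant b_1-2\ln2L$ and $\ln u_j\geqslant b_0-L-5-2\ln2L$. Therefore

$$\ln\Pi\geqslant\sum_x\sum_{j=0}^{n_x-1}b_j-(L+5+4\ln2L)K.$$

By (A.1), $\mathbb Eb_{Z_t}\geqslant\max(\ln L,\ln\ell t)=\ln(\ell t)+\ln_+(L/\ell t)$. Integrating and using (A.2), we obtain

$$\ell R(p)\leqslant\frac sL+(L+5+4\ln2L)\,\mathbb EK-\sum_xg(\ell p_x).$$

It remains to note that $L\geqslant1$ and $\mathbb EK=\sum_x(1-(1-p_x)^\ell)\leqslant s$.

(b) Take $c=1$, $v_1=1/4$, $v_n=\nu_n$ for $n\geqslant2$, and $u_j=e^{-4}j/(4k)$. The bracket of a cell seen $n\geqslant2$ times is at least $4+(n-2)\geqslant\nu_n$. The other cells weigh at most $(K+1)/200+K/4\leqslant1+(K-1)/2$, and the first sum on the right of (2) is at least $(K-1)/2$. Thus (2) holds. Since $4+\ln32<8$ and $K!\geqslant(K/e)^K$,

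$$\ln\Pi\geqslant\sum_x\sum_{j=0}^{n_x-1}\ln\nu_j-K\ln\frac{ek}K-8K.$$

Now (A.1) and (A.2) give the claim.

**Proof of Lemma 3.** Apply a uniformly random permutation of the cells to the sample, and its inverse to the output. The new estimate has risk $\bar R$ and gain at most $\gamma$. We work with this estimate. By linearity of $\mathrm M$ in its first argument, for $j\geqslant2$,

$$w_j\mathrm M(q^j,q^j)=w_{j-1}\mathrm M(q^{j-1},q^j)+\tau_j\mathrm M(a^j,q^j)\geqslant w_{j-1}\mathrm M(q^{j-1},q^{j-1})-\gamma+\tau_j\mathrm M(a^j,q^j).$$

Since $q^1=a^1$ and $q^T=p$, summation gives

$$\mathrm M(p,p)+(T-1)\gamma\geqslant\sum_j\tau_j\mathrm M(a^j,q^j).\tag{A.3}$$

Fix a sample $D$ from $q^j$, and let $U$ be its set of empty cells. By Jensen's inequality, the loss on $a^j$ is at least $S(a^j)+\mathrm{KL}(a^j\|\bar\varphi)$, where $\bar\varphi=\mathbb E[\varphi\mid D]$. By symmetry, $\bar\varphi$ is constant on $U$. The set $U$ has $k-K$ cells, and at most $s-K$ of them lie in the support of $p$. If $a^j(U)>0$, the chain rule gives

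$$\mathrm{KL}(a^j\|\bar\varphi)\geqslant a^j(U)\ln\frac{k-K}{s-K}\geqslant a^j(U)(L-1).$$

If $a^j(U)=0$, the resulting bound is trivial. Now average over $D$, substitute in (A.3), and use $S(p)-\sum_j\tau_jS(a^j)=\sum_j\tau_j\mathrm{KL}(a^j\|p)$.

**Proof of Theorem 2.** Put $\alpha=L/\ell$ and $\varepsilon=s\alpha\leqslant1/2$. Call a cell rare if $0<p_x<\alpha$, and put $w_x=1-p_x/\alpha$ for such a cell.

For $w\in(0,1]$ define a distribution $a^w$ as follows. On rare cells, $a^w_x=\alpha\,\mathbb I\{w>w_x\}$. Let $z_w\in[0,\varepsilon]$ be the sum of these values, and let $\bar z=\int_0^1z_w\,dw$, which is the probability of the rare cells under $p$. On the other cells, $a^w_x=p_x(1-z_w)/(1-\bar z)$. Then $\int_0^1a^w\,dw=p$.

Apply Lemma 3 to partitions of $(0,1]$ that contain all the points $w_x$. Keep only the rare cells in the first term, and let the mesh tend to zero. Since $\gamma=0$, we get

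$$\bar R(p)\geqslant(L-1)\sum_{x\text{ rare}}\int_{w_x}^1\alpha\Big(1-\alpha\big(1-\tfrac{w_x}w\big)\Big)^\ell dw-\int_0^1\mathrm{KL}(a^w\|p)\,dw.$$

Substitute $t=\alpha(1-w_x/w)$, for which $\alpha\,dw\geqslant w_x\,dt$. With $o_x=1-(1-p_x)^\ell$, the integral for cell $x$ is at least

$$w_x\int_0^{p_x}(1-t)^\ell dt\geqslant\frac{w_xo_x}{\ell+1}.$$

Next, $\ln y\leqslant y-1$ gives

$$\int_0^1\mathrm{KL}(a^w\|p)\,dw-\sum_{x\text{ rare}}p_x\ln\frac\alpha{p_x}=\int_0^1(1-z_w)\ln\frac{1-z_w}{1-\bar z}\,dw\leqslant\int_0^1\frac{(z_w-\bar z)^2}{1-\bar z}\,dw\leqslant\varepsilon^2.$$

We have $\ell(L-1)/(\ell+1)\geqslant L-2$. So a rare cell with $\lambda=\ell p_x$ contributes to the bound on $\ell\bar R(p)$ at least

$$(L-2)\Big(1-\frac\lambda L\Big)o_x-\lambda\ln\frac L\lambda\geqslant Lo_x-g(\lambda)-2.$$

The terms of $\Gamma(p)$ for all other cells are nonpositive. Hence $\ell\bar R(p)\geqslant\Gamma(p)-2s-\ell\varepsilon^2$.

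**Proof of Statement 2.** The lower bound is (4) with $T=1$. For the upper bound, give weight $n_x+1$ to occupied cells and $s/k$ to empty cells, and normalize. For $p\in\mathcal P_s$ the weights sum to at most $\ell+2s$. Since $\mathbb E[p_x/(n_x+1)]\leqslant1/(\ell+1)$, Jensen's inequality gives

$$R(p)\leqslant\ln\frac{\ell+2s}{\ell+1}+\ln\frac ks\sum_xp_x(1-p_x)^\ell\leqslant\frac{2s+\Gamma_0(p)}\ell.$$

**Proof of Theorem 3.** We begin with (b). Let $P(\lambda)$ give probability $\lambda/\ell$ to each of $s-1$ fixed cells and the rest to one further cell. Fix $\lambda_1,\dots,\lambda_T>0$. In Lemma 3 take $a^j=P(L)$ and $\tau_j=\lambda_j/L$ for $j\geqslant2$. Take $a^1=P(\lambda_1)$ with the remaining weight $\tau_1\to1$. Then $q^j=P(\lambda_1+\dots+\lambda_j+o(1))$.

If $s\lambda'\leqslant\ell/2$, then

$$\mathrm{KL}\big(P(\lambda)\|P(\lambda')\big)\leqslant\frac{s-1}\ell\Big(\lambda\ln\frac\lambda{\lambda'}+2\lambda'\Big).$$

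So the divergences in (4) contribute $O(s\ln L/\ell)=o(\rho)$. The right-hand side of (4) is therefore

$$\rho\Big(\sum_{j=1}^T\lambda_je^{-\lambda_1-\dots-\lambda_j}+o(1)\Big).$$

By induction, the maximum of the sum is $\max_\lambda e^{-\lambda}(\lambda+V_{T-1})=V_T$. This proves (b).

The lower bounds in (a) follow from (b), with $T=1$ for all estimates and with $T$ arbitrarily large for fair ones. For the upper bounds, each term of $\Gamma$ is at most $L$, and each term of $\Gamma_0$ is at most $L/e$. The most probable cell has $\ell p_x\geqslant\ell/s\gg L$, so its term is nonpositive in $\Gamma$ and is $o(L)$ in $\Gamma_0$. It remains to apply Theorem 1(a) and Statement 2.

**Proof of Theorem 4.** Put

$$m=\ell-2,\qquad\eta=10^{-3}m^{-1/2},\qquad\theta=e^\eta-1\leqslant2\eta,\qquad\kappa=10^{-7}.$$

Write $-\ln\varphi_j=f_0-Bf_j$, where $f_0=\max_j(-\ln\varphi_j)$ and $0\leqslant f_j\leqslant1$. Define $\chi_j\in[0,1]$ by $e^{\eta f_j}=1+\theta\chi_j$.

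Denote the sample by $(x_1,\dots,x_m,z,z')$. Let $G_j=\eta\sum_{t\leqslant m}f_j(x_t)$, let $\mu_j=e^{G_j}/\sum_ie^{G_i}$, and let $\psi(y)=y/(3-y)=\sum_{r\geqslant1}3^{-r}y^r$. Put

$$\Psi=\ln\sum_je^{G_j}+\kappa\,\psi\Big(\sum_j\mu_j\chi_j(z)\chi_j(z')\Big),\qquad h=\frac1m\sum_{t\leqslant m}f_0(x_t)+\frac B{\eta m}(2\ln N+1-\Psi).$$

Since $\Psi\geqslant G_j$ for every $j$, the risk bound follows once we check the two conditions of Lemma 1.

*Normalization.* Fix $z,z'$, and put $y_j=\chi_j(z)\chi_j(z')$ and $\bar y=\sum_j\mu_jy_j$. The gradient of $\Psi$ in $G$ is the probability vector

$$\mu'_j=\mu_j\big(1+\kappa\psi'(\bar y)(y_j-\bar y)\big)\leqslant2\mu_j.$$

On $[0,1]$ we have $0\leqslant\psi',\psi''\leqslant3/4$. So the second derivative of $\Psi$ along a vector with entries in $[-\eta,\eta]$ is at most $2\eta^2$. Taylor's formula gives

$$\sum_{t\leqslant m}\big[\Psi(D^{t\to x})-\Psi(D)\big]\leqslant\sum_j\mu'_j\big(\eta mf_j(x)-G_j\big)+m\eta^2.$$

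Further, $\ln\sum_je^{G_j}-\sum_j\mu_j'G_j=\sum_j\mu'_j\ln(1/\mu_j)\leqslant2\ln N$. The term $\kappa\psi$ and the replacements of $z$ and $z'$ add at most $3\kappa/2$, and $m\eta^2+3\kappa/2<1$. Hence (1) satisfies

$$\sigma(D,x)\geqslant-\sum_j\mu'_j\ln\varphi_j(x)\geqslant-\ln\sum_j\mu'_j\varphi_j(x),$$

so $\sum_xe^{-\sigma(D,x)}\leqslant1$.

*Concavity.* We must show that $\mathbb E\Psi$ is convex in the sampling distribution $q$. Fix a direction $d$ with zero sum, and fix $x_1,\dots,x_{m-2}$. Regard $\Psi$ as a function of the other four observations $x,y,z,z'$, extended multilinearly to signed measures. The second derivative of $\mathbb E\Psi$ along $d$ is the expectation of

$$Q=m(m-1)\Psi(d,d,q,q)+4m\Psi(d,q,d,q)+2\Psi(q,q,d,d).$$

We prove that $Q\geqslant0$. From now on $\mu$ denotes the weights after the fixed $m-2$ observations. Put

$$\bar\chi=\sum_j\mu_j\chi_j,\qquad\xi_j=\frac{\theta(\chi_j-\bar\chi)}{1+\theta\bar\chi},\qquad C(x,y)=\sum_j\mu_j\xi_j(x)\xi_j(y).$$

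Let $J$ be a tuple of $r$ independent indices drawn from $\mu$, and let $\xi_J$ and $\chi_J$ be the corresponding products of functions. Writing $d(f)=\sum_xd_xf(x)$, define nonnegative numbers by

$$\alpha_r^2=\mathbb E\,d(\xi_J)^2,\qquad\beta_r^2=\mathbb E\,d(\chi_J)^2,\qquad Y^2=\sum_{r\geqslant1}4^{-r}\beta_r^2,\qquad X=\alpha_1+(5\theta)^2Y.$$

Expand $\xi_J$ into monomials in the functions $\chi_j$ and $\bar\chi$. Each factor $\bar\chi$ is an average over a fresh index. By Jensen's inequality, a monomial $f$ of degree $i$ therefore has $(\mathbb E\,d(f)^2)^{1/2}\leqslant\beta_i\leqslant2^iY$. It follows that

$$\alpha_r\leqslant\Big(\frac{4\theta}{1-2\theta}\Big)^rY\leqslant(5\theta)^rY,\qquad\alpha_r\leqslant10^{2-r}X\quad(r\geqslant0).\tag{A.4}$$

The second bound uses $\alpha_0=0$, $\alpha_1\leqslant X$, and $5\theta\leqslant1/10$.

Up to terms depending on at most one observation, the first summand of $\Psi$ is $\ln(1+C(x,y))$. It enters only the first term of $Q$, where it gives

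$$\sum_{r\geqslant1}\frac{(-1)^{r+1}}r\alpha_r^2\geqslant\alpha_1^2-(5\theta)^4Y^2\geqslant\frac{X^2}2-2(5\theta)^4Y^2.$$

The second summand of $\Psi$ equals $\kappa\sum_{r\geqslant1}3^{-r}\,\mathbb E[\Lambda_J(x,y)\chi_J(z)\chi_J(z')]$, where

$$\Lambda_J(x,y)=(1+C(x,y))^{-r}\prod_{j\in J}(1+\xi_j(x))(1+\xi_j(y)).$$

This is the factor by which the observations $x,y$ change the probability of $J$, so $\Lambda_J\geqslant e^{-2\eta r}\geqslant(3/4)^r$.

Expand $\Lambda_J$ into the terms $\binom{-r}i\xi_{J_1}(x)\xi_{J_2}(y)C(x,y)^i$, where $J_1,J_2$ are subtuples of $J$. Write $C^i$ as an average over $i$ fresh indices. We apply the Cauchy–Schwarz inequality, (A.4), and the bound $|\xi_j|\leqslant1/10$ to each term. Since

$$\sum_{J_1,J_2,i}\Big|\binom{-r}i\Big|\,10^{-|J_1|-|J_2|-2i}=\Big(\frac{1.1^2}{0.99}\Big)^r=\Big(\frac{11}9\Big)^r,$$

we obtain

$$\mathbb E|\Lambda_J(d,d)|\leqslant10^4X^2(11/9)^r,\qquad\big(\mathbb E\Lambda_J(d,q)^2\big)^{1/2}\leqslant100X(11/9)^r.$$

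Now sum over $r$, using $\beta_r\leqslant2^rY$. At the three arguments that occur in $Q$, the second summand of $\Psi$ is at least $-10^4\kappa X^2$, $-440\kappa XY$, and $\kappa Y^2$, respectively. Finally, $m(m-1)\geqslant m^2/2$ and $2m^2(5\theta)^4\leqslant\kappa$, so

$$Q\geqslant\frac{m^2X^2}5-1760\,\kappa mXY+\kappa Y^2\geqslant0.$$

The last inequality holds because $1760^2\kappa<4/5$. The theorem is proved.

## REFERENCES

1. Tsurko, V.V. and Michalski, A.I., The Contrast Features Selection with Empirical Data, *Autom. Remote Control*, 2016, vol. 77, no. 12, pp. 2212–2226.
2. González, C.R. and Abu-Mostafa, Y.S., Mismatched Training and Test Distributions Can Outperform Matched Ones, *Neural Comput.*, 2015, vol. 27, pp. 365–387.
3. Medvedev, M., Lyu, K., Li, Z., and Srebro, N., Shift is Good: Mismatched Data Mixing Improves Test Performance, arXiv:2510.25108, 2025.
4. Ferro, C.A.T., Fair Scores for Ensemble Forecasts, *Quart. J. Royal Meteorol. Soc.*, 2014, vol. 140, pp. 1917–1923.
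5. Siegert, S., Ferro, C.A.T., and Stephenson, D.B., Evaluating Ensemble Forecasts by the Ignorance Score: Correcting the Finite-Ensemble Bias, arXiv:1410.8249, 2014.
6. Frongillo, R., Kimpara, D., and Waggoner, B., Proper Losses for Discrete Generative Models, arXiv:2211.03761, 2022.
7. Braess, D. and Sauer, T., Bernstein Polynomials and Learning Theory, *J. Approx. Theory*, 2004, vol. 128, pp. 187–206.
8. Mourtada, J., Estimation of Discrete Distributions in Relative Entropy, and the Deviations of the Missing Mass, arXiv:2504.21787, 2025.
9. Yano, K., Kaneko, R., and Komaki, F., Minimax Predictive Density for Sparse Count Data, *Bernoulli*, 2021, vol. 27, pp. 1212–1238.
10. Savage, L.J., Elicitation of Personal Probabilities and Expectations, *J. Am. Statist. Assoc.*, 1971, vol. 66, pp. 783–801.
11. Hartline, J.D. and Roughgarden, T., Optimal Mechanism Design and Money Burning, *Proc. 40th ACM Symp. on Theory of Computing*, 2008, pp. 75–84.
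12. Gnedin, A. and Pitman, J., Exchangeable Gibbs Partitions and Stirling Triangles, *J. Math. Sci.*, 2006, vol. 138, pp. 5674–5685.
13. Kalai, A. and Vempala, S., Efficient Algorithms for Online Decision Problems, *J. Comput. Syst. Sci.*, 2005, vol. 71, pp. 291–307.
14. Cesa-Bianchi, N. and Lugosi, G., *Prediction, Learning, and Games*, Cambridge: Cambridge Univ. Press, 2006.
15. Zhang, Z., Entropy Estimation in Turing's Perspective, *Neural Comput.*, 2012, vol. 24, pp. 1368–1389.
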